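# Team Size for Deterministic Competitive Perimeter Defense of Conical and Convex Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $M$ identical unit-speed vehicles with capture radius $r$ defends the perimeter of a cone of half-angle $\theta$. Intruders appear in arbitrary numbers at arbitrary times and move radially inward. We ask how many vehicles a deterministic online algorithm needs for a finite competitive ratio.

Let $L$ be the length of the perimeter, $D$ the travel distance between its ends, and $T$ the flight time of an intruder. Partitioning the perimeter takes about $L/(T+2r)$ vehicles. Moving the team as a closed conveyor takes about $(L+D)/(2T+2r)$. We prove that no deterministic algorithm saves more than one vehicle over the better of these two, provided that $\theta\le\pi/2$ or that the better one uses at least eight vehicles.

We then consider long perimeters with two ends, conical or smooth and convex, with $T/r$ fixed. We determine the required team size asymptotically. For teams that fall a fixed fraction short of it, the optimal ratio against at most $n$ intruders is $\Theta(n^{1/\lceil K\rceil})$, where $K=(2(T+r)M-L)/(2T)$. This holds whenever $K>0$ and $\lceil K\rceil-K$ is bounded away from zero.

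## I. Introduction

This paper studies a team of vehicles that must intercept intruders before they reach a perimeter. An example is a fleet of UAVs guarding a border, with sensors that give a fixed warning time. The team learns of each intruder only when it appears. The first design decision is the size of the fleet, and with it whether the vehicles should cooperate or guard separate sectors.

We use competitive analysis [5], which compares an online algorithm with an offline algorithm that knows the whole input. Bajaj et al. [1] applied it to one vehicle in a cone. They gave a condition that rules out any finite ratio, together with three algorithms. They left open the gap between their necessary and sufficient conditions, and the case of cooperating vehicles. Lines and trees are treated in [2], [3]. The team problem in a cone was taken up in [4], which gives a necessary condition and analyzes three decentralized and two cooperative algorithms. We are not aware of matching conditions for teams.

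Online routing with deadlines is closely related [6]–[8]. There the requests are stationary, and competitiveness for one server depends on how the time windows compare with the diameter of the space. Our algorithms borrow the doubling rule for preemption from online interval scheduling [9].

The motions that we use also have precedents. Partition and cyclic strategies are standard in patrolling [12], [13]. In eternal domination with all guards allowed to move, a path on $m$ vertices needs $\lceil m/2\rceil$ guards and a cycle needs $\lceil m/3\rceil$ [10], [11]. These are the discrete counterparts of a straight and a closed perimeter. In [14], one defender on a closed perimeter maintains coverage by copying the motion of another. The added difficulty here is that vehicles may leave the perimeter, wait anywhere in the plane, and overtake an attack by cutting across. A lower bound must account for all such behavior.

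Our contributions, all for deterministic algorithms, are as follows.

1. **The team size to within one vehicle.** We give an explicit number $N$ of vehicles that suffices in a cone. At least $N-1$ are necessary if $\theta\le\pi/2$ or $N\ge8$ (Theorem V.1). For $\theta<\pi$ and a capture radius above an explicit bound, we obtain the critical intruder speed exactly (Corollary V.2).
2. **Convex perimeters.** For a long smooth convex arc, with $T/r$ fixed, we express the asymptotic team size through a shortest path problem (Theorem V.3).
3. **Smaller teams.** In the same limit, we determine how the optimal ratio grows with the number of intruders, apart from narrow transition ranges (Theorem V.3).

The lower bounds use bursts of geometrically increasing size. Each burst obliges some vehicle to head for it. The bursts are placed and timed so that no vehicle can answer two of them, even by using a shortcut.

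Section II gives the model. Section III proves the lower bounds, Section IV analyzes three algorithms, and Section V combines the two. Section VI evaluates the bounds on an example, and Section VII concludes.

## II. Problem Description

We use the model of [1] with $M$ vehicles. In polar coordinates, the environment is
$$\mathcal E=\{(y,\alpha):0\le y\le1,\ |\alpha|\le\theta\},\qquad 0<\theta\le\pi .$$
For $\theta=\pi$ it is the unit disk. The *perimeter* $\Gamma$ is the arc $y=\rho$, where $0<\rho<1$. Let $d$ denote the length of a shortest path in $\mathcal E$.

The vehicles move in $\mathcal E$ with speed at most one. An intruder is released on the arc $y=1$ and moves radially with speed $v<1$ to its *target* on $\Gamma$. It is *captured* if it comes within distance $r$ of a vehicle no later than its arrival, where $0<r<\rho$.

The distance $d$ is Euclidean when $\theta\le\pi/2$ or $\theta=\pi$. For other angles, measuring capture with $d$ means that there is no capture through the excluded wedge, in agreement with [1, Lemma III.2].

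For a problem instance $\mathcal P(\theta,\rho,v,r)$, put
$$T=\frac{1-\rho}{v},\qquad R=T+r,\qquad L=2\rho\theta,\qquad \Delta_M=2\rho\sin\Big(\min\Big\{\frac\theta M,\frac\pi2\Big\}\Big).$$
Thus $R$ is the reach of a vehicle during one flight time, and $\Delta_M$ is the diameter of one of $M$ equal arcs of $\Gamma$.

Let $\gamma:[0,L]\to\Gamma$ be the arc length parametrization. Write $d(s,s')$ for $d(\gamma(s),\gamma(s'))$, and let $D=d(0,L)$. If $\theta=\pi$, then $D=0$. If $\theta<\pi$, then
$$d(s,s')=2\rho\sin\Big(\min\Big\{\frac{|s-s'|}{2\rho},\frac\pi2\Big\}\Big),\qquad D=\Delta_1. \tag{1}$$
This is a concave nondecreasing function of $|s-s'|$.

*Convex environments.* We also allow $\Gamma$ to be an arc, with two distinct ends, of the $C^2$ boundary of a planar convex body. The vehicles then move in the whole plane, and $d$ is Euclidean. Each intruder approaches its target along the outer normal and arrives at time $T$ after its release. The symbols $R,L,\gamma,D$ keep their meanings.

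We call a perimeter *open* if it is such an arc, or if it is conical with $\theta<\pi$. Its *shape* is the arc up to similarity, or the angle $\theta$, respectively.

*Online algorithm.* An input $\mathcal I$ is a finite multiset of intruders, each with a target and a release time $t\ge0$. A *burst* is a set of intruders with the same target and release time. An algorithm assigns vehicle trajectories, including initial positions, to each input. It is *online* if the positions at time $t$ depend only on the releases strictly before $t$. In particular, its initial positions do not depend on the input. All algorithms are deterministic.

**Definition 1 (Competitive ratio).** Let $A(\mathcal I)$ be the number of intruders that algorithm $A$ captures, and $\mathcal O(\mathcal I)$ the largest number that $M$ vehicles can capture offline. Then $A$ is *$c$-competitive* on a class of inputs if $\mathcal O(\mathcal I)\le cA(\mathcal I)$ throughout the class. We write $c_M(\mathcal P)$ for the infimum of the values $c$ that online algorithms achieve on all inputs. We write $c_M(\mathcal P,n)$ for the same infimum on inputs with at most $n$ intruders.

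An extra vehicle at most doubles $\mathcal O(\mathcal I)$. Hence $c_M(\mathcal P)<\infty$ implies $c_{M+1}(\mathcal P)<\infty$.

*Problem Statement:* Find $M^*=\min\{M:c_M(\mathcal P)<\infty\}$, and find the growth of $c_M(\mathcal P,n)$ in $n$ when $M<M^*$.

## III. Fundamental Limit

We begin with two geometric lemmas.

**Lemma III.1.** *Part (a) holds in every environment above. Parts (b) and (c) hold for open perimeters.*

*(a) There is a map $\Pi$ of the environment into itself, 1-Lipschitz for $d$, that sends the whole path of each intruder to its target.*

*(b) There is a constant $C_0$, depending only on the shape, such that $\ell=|s-s'|$ satisfies*
$$\ell\le C_0\,d(s,s')\qquad\text{and}\qquad \ell-d(s,s')\le C_0\ell^3/L^2 .$$

*(c) If $s_1\le s_2\le s_3\le s_4$, then $d(s_1,s_4)\le d(s_1,s_3)+d(s_2,s_4)$.*

*Proof.* (a) Take the nearest point projection onto the disk of radius $\rho$, or onto the convex body. It maps the environment into itself and does not increase the length of any path.

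(b) Let $k_0$ bound the curvature. Project the arc between $s$ and $s'$ onto its tangent at the midpoint. Since $\cos x\ge1-x^2/2$, this gives $d(s,s')\ge\ell-k_0^2\ell^3/24$, which is the second bound. It also bounds $d(s,s')/\ell$ away from zero for small $\ell$. For the other values of $\ell$, use compactness and the injectivity of $\gamma$.

(c) In a cone, the function in (1) is nondecreasing and subadditive, and $s_4-s_1\le(s_3-s_1)+(s_4-s_2)$. In a convex environment, the chords $\gamma(s_1)\gamma(s_3)$ and $\gamma(s_2)\gamma(s_4)$ meet. Follow the first chord to a common point, and then follow the second. ∎

For an open perimeter, define
$$\kappa=\frac{T}{T+2r},\qquad w(s,s')=\min\{d(s,s'),\ \kappa|s-s'|\},$$
$$\Lambda=\inf_{0=s_0<\dots<s_m=L}\ \sum_{i=1}^m w(s_{i-1},s_i). \tag{2}$$
So $\Lambda$ is the least cost of travel between the ends, when shortcuts cost one per unit length and the perimeter costs $\kappa$ per unit length. We have $\kappa D\le\Lambda\le\kappa L$. In a cone, $w$ is a concave, hence subadditive, function of $|s-s'|$, so that
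$$\Lambda=\min\{D,\kappa L\}.$$

The next lemma supplies a timetable for an attack that moves along $\Gamma$.

**Lemma III.2.** *For an open perimeter, there is a nondecreasing function $\tau$ on $[0,L]$ with $\tau(0)=0$, $\tau(L)=\Lambda$, and $\tau(t)-\tau(s)\le w(s,t)$ for all $s<t$.*

*Proof.* Let $F(s)$ be the infimum (2) taken over partitions of $[0,s]$, with $F(0)=0$. Put $\tau(s)=\inf_{s'\ge s}F(s')$. This function is nondecreasing and has the required end values.

It remains to show that $\tau(t)\le F(s')+w(s,t)$ whenever $s<t$ and $s'\ge s$. This is clear if $s'\ge t$ or $s'=0$, so assume $0<s'<t$. Appending $[s',t]$ to a partition gives $F(t)\le F(s')+\kappa(t-s)$.

Now take a partition of $[0,s']$ of cost $S$, and let $[a,b]$ be a piece that contains $s$. There are two cases.

- If the piece costs $\kappa(b-a)$, cut the partition at $s$ and append $[s,t]$.
- If it costs $d(a,b)$, replace it and all later pieces by $[a,t]$, and apply Lemma III.1(c).

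In both cases $F(t)\le S+d(s,t)$. Therefore $\tau(t)\le F(t)\le F(s')+w(s,t)$. ∎

The following lemma is the basis of all our lower bounds. The adversary attacks points $q_0,q_1,\dots$ in turn, and lets the attack on $q_i$ run for time at most $u_i$. An attack with $u_i=0$ is only threatened, so it does not enlarge the later bursts.

**Lemma III.3.** *Let $c\ge1$ and $k\ge0$ be integers. Let an online algorithm $A$ be $c$-competitive on inputs with at most $(c+2)^k$ intruders. Let $y_a$ be the image under $\Pi$ of the initial position of vehicle $a$.*

*Take points $q_0,\dots,q_m\in\Gamma$ and numbers $u_0,\dots,u_m\in[0,T]$, at most $k$ of which are nonzero. Then there are vehicles $a_0,\dots,a_m$ such that*
$$d(y_{a_i},q_i)\le R+\sum_{l<i}u_l\qquad\text{for every } i, \tag{3}$$
$$d(q_i,q_j)\le 2R-u_i+\sum_{i<l<j}u_l\qquad\text{whenever } i<j \text{ and } a_i=a_j. \tag{4}$$

*Proof.* Put $n_0=0$ and $n_b=(c+2)^{b-1}$ for $b\ge1$. Then $n_{b+1}-n_b>cn_b$.

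We build an input in steps, starting with the empty input and $t_{-1}=0$. Before step $i$, the input consists of some number $b\le k$ of bursts, with $n_b$ intruders in all.

Let $\mathcal I_i$ be this input together with a new burst of $n_{b+1}-n_b$ intruders, released at time $t_{i-1}$ with target $q_i$. It has at most $(c+2)^k$ intruders. An offline vehicle waiting at $q_i$ captures the new burst. Hence $A$ captures more than $n_b$ intruders on $\mathcal I_i$. Some vehicle $a_i$ therefore captures the new burst, at a time $t^*\in[t_{i-1},t_{i-1}+T]$.

Set $t_i=\min\{t^*,t_{i-1}+u_i\}$, and let $y_a(t)$ be the image under $\Pi$ of the position of vehicle $a$. Lemma III.1(a) gives
$$d(y_{a_i}(t_i),q_i)\le r+(t^*-t_i)\le R-u_i. \tag{5}$$
Keep the new burst if $u_i>0$, and discard it if $u_i=0$. This ends step $i$.

The final input agrees with $\mathcal I_i$ on all releases strictly before $t_i$. Indeed, later bursts are released no earlier than $t_i$, and a burst discarded in step $i$ has release time $t_i$. So (5) holds for all $i$ in the single run of $A$ on the final input.

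In that run, each $y_a(\cdot)$ is 1-Lipschitz, and $0\le t_i-t_{i-1}\le u_i$. Comparing times $0$ and $t_i$ gives (3). If $i<j$ and $a_i=a_j$, comparing times $t_i$ and $t_j$ gives
$$d(q_i,q_j)\le(R-u_i)+\sum_{i<l\le j}u_l+(R-u_j),$$
which is (4). ∎

We first apply the lemma to a cone. Case (i) below is the condition of [1, Theorem III.3].

**Theorem III.4 (Necessary condition for finite $c_M(\mathcal P)$).** *In a cone, $c_M(\mathcal P)=\infty$ if $\Delta_M>T+2r$ and one of the following holds:*

*(i) $M=1$;*

*(ii) $M\ge2$, $\theta<\pi$, and $D+(M-2)\Delta_M>2(M-1)R$;*

*(iii) $M\ge2$, $\theta=\pi$, and $\Delta_M>2R$.*

*Proof.* Suppose that an online algorithm has a finite ratio. Then Lemma III.3 applies for every $k$.

(i) Take two points of $\Gamma$ at distance $\Delta_1$, and take $u_0=T$. Since $a_0=a_1$, inequality (4) gives $\Delta_1\le T+2r$, a contradiction.

(ii) There is a number $u\in[0,T]$ with
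$$\Delta_M>2R-u\qquad\text{and}\qquad D>2R+(M-2)u. \tag{6}$$
If $\Delta_M>2R$, take $u=0$ and use $D\ge\Delta_M$. Otherwise $2R-\Delta_M\in[0,T)$, and any $u$ slightly above this value works by hypothesis.

Apply the lemma with $q_i=\gamma(iL/M)$ and $u_i=u$ for $i=0,\dots,M$. There are only $M$ vehicles, so $a_i=a_j$ for some $i<j$. With $m=j-i$, inequality (4) reads
$$2\rho\sin\big(\min\{m\theta/M,\pi/2\}\big)\le 2R+(m-2)u .$$
The left side is concave in $m$, and the right side is affine. By (6), the left side is strictly larger at $m=1$ and at $m=M$. It is therefore strictly larger on all of $[1,M]$, a contradiction.

(iii) Here $R<\rho\sin(\pi/M)$. A disk of radius $R$ therefore covers an arc of $\Gamma$ of angle less than $2\pi/M$. So some $q_0\in\Gamma$ is farther than $R$ from every $y_a$, contrary to (3). ∎

The input in case (ii) has size exponential in $M$. We now ask how many intruders are really needed. A vehicle can reach a stretch of perimeter of length about $2R$. Define the *surplus* $W$ of the team, and its normalization $K$, by
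$$W=2RM-L,\qquad K=\frac{W}{2T}.$$

**Theorem III.5 (Growth of the ratio).** *Fix the shape of an open perimeter, $\kappa\in(0,1)$, and $\varepsilon\in(0,1)$. If $R/L$ is sufficiently small in terms of these, then the following hold for every $M$.*

*(a) If $W\le-\varepsilon R$, then $c_M(\mathcal P,1)=\infty$.*

*(b) If $0<W\le(1-\varepsilon)\Lambda$, then $c_M(\mathcal P,n)\ge n^{1/\lceil K+\varepsilon\rceil}-3$ for all $n\ge1$.*

*Proof.* Scale space and time so that $L=1$. Implied constants depend only on the fixed data. Note that $\kappa R\le T\le R$.

(a) Suppose that an algorithm has a finite ratio on inputs with one intruder. Apply Lemma III.3 with $k=0$ to the $M+1$ points $\gamma(i/M)$. Two of them receive the same vehicle, so their distance is at most $2R$. By Lemma III.1(b), the arc between them has length at most $2R+O(R^3)$. But this length is at least
$$1/M=2R-W/M\ge2R+2\varepsilon R^2 .$$
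This is impossible for small $R$.

(b) We construct two attacks, each with $k=\lceil K+\varepsilon\rceil$ bursts that are kept. They run toward opposite ends of $\Gamma$, and no initial position of the team is ready for both.

Put $\mu=1-\varepsilon/2$ and $e=2T(k-K)/M$. Since $1<2RM\le2$ and $\varepsilon\le k-K<2$, we have
$$2\kappa\varepsilon R^2\le e\le8R^2,\qquad 2kT\le(1-\varepsilon)\Lambda+4R. \tag{7}$$
Take $R$ small enough that $e\le R$, $\mu(T+e)\le T$, and $22R<\varepsilon\Lambda$. Let $f=\mu\tau$, with $\tau$ from Lemma III.2, and extend $f$ as a constant beyond $1$.

*Step 1: choosing the points.* Starting from $s_0=0$, we lay out $M$ gaps. Gap $i$ is *short* if $h_i=1$ and *long* if $h_i=0$. Put
$$s_i=s_{i-1}+2R-Th_i+e,\qquad H_i=\sum_{l=1}^{i}h_l,\qquad B_i=f(s_i)-TH_i .$$
Gap $i+1$ is short if $B_i\ge T$ and $H_i<2k$, and is long otherwise. There is one exception: the gap immediately after the $k$th short gap is always long.

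This rule keeps $B_i\ge0$. Over a short gap, $f$ grows by at most $\mu\kappa(T+2r+e)\le T$, so $B$ does not increase. Over a long gap, $B$ increases by at most $3R$. While $H<2k$, every long gap other than the exceptional one starts with $B<T\le R$. Hence
$$0\le B_i\le7R\qquad\text{whenever } H_i<2k. \tag{8}$$

The choice of $e$ gives $s_M=1+T(2k-H_M)$. If $H_M<2k$, then $f(s_M)=\mu\Lambda$, and (7) gives $B_M\ge\varepsilon\Lambda/2-4R>7R$. This contradicts (8). So $H_M=2k$ and $s_M=1$.

Let $p_i=\gamma(s_i)$, and let $m$ be the index of the exceptional gap. There are exactly $k$ short gaps on each side of it. For $i<j$, we have
$$T(H_j-H_i)\le f(s_j)-f(s_i)+7R\le\mu\,d(p_i,p_j)+7R. \tag{9}$$
The first inequality is trivial if $H_i=2k$, and otherwise follows from (8) and $B_j\ge0$. The second follows from Lemma III.2.

*Step 2: the two attacks.* Suppose that $A$ is $c$-competitive on inputs with at most $(c+2)^k$ intruders, for an integer $c\ge1$. Put $h_0=h_{M+1}=0$, and apply Lemma III.3 twice:

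- to $p_m,p_{m+1},\dots,p_M$, with the value $u=Th_{i+1}$ at $p_i$;
- to $p_{m-1},p_{m-2},\dots,p_0$, with the value $u=Th_i$ at $p_i$.

This assigns a vehicle to each of $M+1$ points. So two points $p_i,p_j$ with $i<j$ receive the same vehicle. For some $l_0\in\{i+1,\dots,j\}$, it follows that
$$d(p_i,p_j)\le 2R-Th_{l_0}+\sum_{i<l\le j,\ l\ne l_0}Th_l. \tag{10}$$
If both points belong to the first attack, this is (4) with $l_0=i+1$. If both belong to the second, it is (4) with $l_0=j$. Otherwise, add the two instances of (3), which refer to the same initial position, and take $l_0=m$.

*Step 3: the contradiction.* By (9) and (10), $d(p_i,p_j)\le9R+\mu\,d(p_i,p_j)$. So $d(p_i,p_j)\le18R/\varepsilon$, and Lemma III.1(b) gives
$$s_j-s_i-d(p_i,p_j)=O(R^3).$$
On the other hand, $Th_l\le2R-Th_l$ for every $l$. Thus (10) gives
$$s_j-s_i-d(p_i,p_j)\ge e\ge2\kappa\varepsilon R^2 .$$
These bounds conflict once $R$ is small, and the required smallness does not depend on $c$ or $M$.

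Finally, take $c=\lfloor n^{1/k}\rfloor-2$. If this is less than one, the claimed bound is trivial. ∎

## IV. Algorithms

Our three algorithms share a rule for deciding which intruders to pursue. Each algorithm captures a guaranteed fraction of *all* intruders, which is stronger than competitiveness.

Each has a slack parameter $\sigma\in(0,T]$, and we put
$$\eta=\sigma/2,\qquad \delta=\min\{\sigma/2,r\}.$$

### A. The Escalation Rule

Split the perimeter into $J$ sets, called *classes*. The vehicles *guard* a class if each of its points is within distance $r$ of a vehicle. The rule has a factor $b\ge2$ and a memory time $Q\ge T$.

> **Algorithm 1 (Escalation).** At each time $m\eta$, for $m=1,2,\dots$:
>
> 1. Group the intruders released in $[(m-1)\eta,m\eta)$ by the class of their targets. Choose a largest group, and let $w_m$ be its size.
> 2. If $w_m>0$ and nothing was accepted during $(m\eta-Q,m\eta)$, accept this group.
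> 3. If something was accepted during that interval, accept this group if and only if $w_m$ exceeds $b$ times the size of the last accepted group.
> 4. On acceptance, abandon the current task and move to guard the class of the group. Remain there until time $m\eta+T$, unless another group is accepted first.

An *episode* is a maximal sequence of acceptances in which consecutive ones are less than $Q$ apart.

**Lemma IV.1.** *If every move in step 4 can be completed in time $T-\eta$, then the captured fraction of all intruders is at least $1/(2bJ\lceil Q/\eta\rceil)$.*

*Proof.* There are at most $J\sum_m w_m$ intruders. Charge each positive $w_m$ to the last group accepted in $(m\eta-Q,m\eta]$. Such a group exists, and its size is at least $w_m/b$. Each accepted group is charged at most $\lceil Q/\eta\rceil$ times.

Within an episode, each accepted size is more than twice the previous one. So their sum is at most twice the last size.

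Suppose that the last group of an episode is accepted at time $t$. No other group is accepted before $t+T$. Its class is therefore guarded throughout $[t+T-\eta,t+T]$. All of its members reach their targets in this interval, so all are captured. Summing over episodes proves the claim. ∎

### B. Partition Algorithm

Split $\Gamma$ into $M$ arcs, each with one vehicle and a base point called its *hub*. Each vehicle starts at its hub and runs Algorithm 1 by itself, with $b=2$ and $Q=T$, on the intruders aimed at its arc. Its classes are subarcs of length at most $\delta$.

For each class, fix a shortest path from the hub to the midpoint of the class. Cut this path at its first point within distance $r-\delta/2$ of the midpoint, and call the result a *spoke*. A vehicle at the end of the spoke guards the class. To change classes, the vehicle returns to the hub and follows the new spoke.

**Theorem IV.2 (Partition competitiveness).** *Suppose that each arc has length at most $\ell$ and lies within distance $(T+2r-\sigma)/2$ of its hub. Then Partition is $4\lceil\ell/\delta\rceil\lceil2T/\sigma\rceil$-competitive. In a cone, $c_M(\mathcal P)<\infty$ whenever $\Delta_M<T+2r$.*

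*Proof.* Each spoke has length at most $(T-\sigma+\delta)/2\le(T-\eta)/2$. So every move takes time at most $T-\eta$, and Lemma IV.1 applies to each vehicle.

In a cone, use equal arcs of half-angle $\beta=\theta/M$. If $\beta\le\pi/2$, place the hub at the midpoint of the chord. A point of the arc at angle $\psi$ from the bisector has squared distance
$$\rho^2(1+\cos^2\beta-2\cos\beta\cos\psi)\le\rho^2\sin^2\beta$$
from the hub. If $\beta>\pi/2$, place the hub at the origin. In both cases the arc lies within distance $\Delta_M/2$ of its hub. Take $\sigma=\min\{T,\,T+2r-\Delta_M\}$. ∎

### C. Conveyor Algorithm

Close $\Gamma$ into a loop of length $L+D$ by adding a shortest path between its ends. Put $g=(L+D)/M$. Vehicle $a$ stays at arc length coordinate $x+ag$ on the loop, modulo $L+D$. The common offset $x$ starts at zero and changes with speed at most one. Thus vehicles that leave one end of the perimeter return to the other end along the added path.

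Split the circle $\mathbb R/g\mathbb Z$ into $\lceil g/\delta\rceil$ intervals of length at most $\delta$. The class of a point $\gamma(s)$ is the interval that contains $s$ modulo $g$.

The team runs Algorithm 1 with $b=2$ and $Q=T$. To guard a class, it changes $x$ by the least amount that brings $x$ within $r-\delta/2$ of the midpoint of that interval, modulo $g$.

**Theorem IV.3 (Conveyor competitiveness).** *If $L+D\le2M(R-\sigma)$, then Conveyor is $4\lceil2R/\delta\rceil\lceil2T/\sigma\rceil$-competitive. In particular, $c_M(\mathcal P)<\infty$ whenever $L+D<2MR$.*

*Proof.* After a move, each coordinate in the chosen class is within $r$ of the lattice $x+g\mathbb Z$. Every lattice point is occupied by a vehicle, modulo $L+D$. So the class is guarded.

Since $g\le2(R-\sigma)$, the move takes time at most
$$\max\{0,\ g/2-r+\delta/2\}\le T-\sigma+\delta/2\le T-\eta. \tag{11}$$
This holds from every offset, including one at which an earlier move was interrupted. Now apply Lemma IV.1. ∎

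For given $T$, $r$ and $\sigma$, this ratio does not depend on the size of the team.

### D. Reserve Algorithm

A team that is too small to fill the loop can park its surplus vehicles at the two ends of $\Gamma$. Suppose that $W>0$ and that there are at most $n$ intruders. Let $k=\lceil K\rceil$, and choose $\sigma\in(0,T]$ with
$$(M+1)\sigma<T(K+1-k). \tag{12}$$
Put $g=2(R-\sigma)$ and
$$z_a=x+\frac L2+\Big(a-\frac{M+1}2\Big)g,\qquad a\in\mathbb Z .$$
For $a=1,\dots,M$, vehicle $a$ stays at $\gamma(s)$, where $s$ is the point of $[0,L]$ nearest to $z_a$.

The classes and moves are those of Conveyor, with this value of $g$. The team starts at $x=0$ and runs Algorithm 1 with
$$b=\max\{2,n^{1/k}\},\qquad Q=(k+1)T .$$
Whenever it has no task from step 4, it moves $x$ toward zero at unit speed.

**Theorem IV.4 (Reserve competitiveness).** *If $W>0$, then $c_M(\mathcal P,n)\le Cn^{1/\lceil K\rceil}$ for all $n\ge1$, where $C$ depends only on $\mathcal P$ and $M$.*

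*Proof.* An episode has at most $k$ acceptances, since one more would require a group larger than $b^k\ge n$.

By (11), each acceptance changes $x$ by at most $T-\eta$. So an episode that starts at $x=0$ keeps $|x|\le kT$. The team is then back at $x=0$ within time $Q$ of the last acceptance. By induction, every episode starts at $x=0$.

Since $|x|\le kT$, inequality (12) gives
$$z_0\le kT+\frac L2-(M+1)(R-\sigma)=-r-T(K+1-k)+(M+1)\sigma<-r .$$
In the same way, $z_{M+1}>L+r$. Thus every lattice point within $r$ of $[0,L]$ belongs to one of the $M$ vehicles. Replacing it by the nearest point of $[0,L]$ does not increase its distance to any target coordinate. So each completed move guards its class.

Lemma IV.1 gives the ratio $2b\lceil g/\delta\rceil\lceil Q/\eta\rceil$, and $b\le2n^{1/k}$. ∎

## V. Minimum Team Size

We now combine the two preceding sections. For a cone, define
$$N_{\rm part}=\min\{M:\Delta_M<T+2r\},\qquad N_{\rm conv}=\Big\lfloor\frac{L+D}{2(T+r)}\Big\rfloor+1,$$
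$$N=\min\{N_{\rm part},N_{\rm conv}\}.$$

**Theorem V.1 (Team size in a cone).** *In every cone, $M^*\le N$. If $\theta\le\pi/2$ or $N\ge8$, then*
$$N-1\le M^*\le N .$$

*Proof.* The upper bound follows from Theorems IV.2 and IV.3. For the lower bound, we first prove the following claim: if $c_M(\mathcal P)<\infty$, and either $\theta\le\pi/2$ or $M\ge6$, then $N\le M+1$.

Under these assumptions, $\theta/M\le\pi/2$. Hence $\Delta_{M+1}<\Delta_M$ and
$$\Delta_M\ge\frac LM\Big(1-\frac{\theta^2}{6M^2}\Big). \tag{13}$$
If $\Delta_M\le T+2r$, then $N_{\rm part}\le M+1$. Otherwise Theorem III.4(i) gives $M\ge2$. It then suffices to show that $2R(M+1)>L+D$, since this gives $N_{\rm conv}\le M+1$.

*Case 1: $\theta=\pi$.* Here $M\ge6$ and $D=0$. Theorem III.4(iii) gives $2R\ge\Delta_M$. By (13),
$$2R(M+1)\ge L\Big(1+\frac1M\Big)\Big(1-\frac{\pi^2}{6M^2}\Big)>L .$$

*Case 2: $\theta<\pi$.* Theorem III.4(ii) gives $2R\ge(D+(M-2)\Delta_M)/(M-1)$. So it suffices to show that
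$$2D+(M+1)(M-2)\Delta_M>(M-1)L. \tag{14}$$
The number $(M+1)(M-2)/M=M-1-2/M$ lies in $[0,M]$. By (13),
$$(M+1)(M-2)\Delta_M\ge(M-1)L-\frac{2L}{M}\Big(1+\frac{\theta^2}{12}\Big).$$
Thus (14) holds if $MD/L>1+\theta^2/12$. We check this under each assumption.

- If $\theta\le\pi/2$, then $D/L\ge2/\pi$. So $MD/L\ge4/\pi>1+\pi^2/48$.
- If $M\ge6$, use $D/L\ge1/\pi$. Then $MD/L\ge6/\pi>1+\pi^2/12$.

This proves the claim. If $\theta\le\pi/2$, apply it to $M=M^*$. If $N\ge8$, the claim shows that $c_6(\mathcal P)=\infty$. Hence $M^*\ge7$, and the claim again applies to $M^*$. ∎

**Corollary V.2 (Exact critical speed).** *Consider a cone with $\theta<\pi$, and suppose that $\Delta_M>2r$ and $M\Delta_M-D\le2(M-1)r$. Put*
$$v_M=\frac{1-\rho}{\Delta_M-2r}.$$
*For $v\in(0,1)$, the ratio $c_M(\mathcal P)$ is finite if $v<v_M$ and infinite if $v>v_M$.*

*Proof.* If $v<v_M$, apply Theorem IV.2. If $v>v_M$, then $\Delta_M>T+2r$, that is, $R<\Delta_M-r$. For $M=1$, apply Theorem III.4(i). For $M\ge2$, the hypothesis gives
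$$2(M-1)R<2(M-1)(\Delta_M-r)\le D+(M-2)\Delta_M ,$$
so Theorem III.4(ii) applies. ∎

**Theorem V.3 (Long perimeters).** *Fix the shape of an open perimeter, $\kappa\in(0,1)$, and $\varepsilon\in(0,1)$. If $R/L$ is sufficiently small in terms of these, then the following hold for every $M$.*

*(a) If $W\le-\varepsilon R$, then $c_M(\mathcal P,1)=\infty$.*

*(b) If $0<W\le(1-\varepsilon)\Lambda$, then for all $n\ge1$,*
$$n^{1/\lceil K+\varepsilon\rceil}-3\ \le\ c_M(\mathcal P,n)\ \le\ Cn^{1/\lceil K\rceil},$$
*where $C$ depends only on $\mathcal P$ and $M$. The exponents agree if $\lceil K\rceil-K\ge\varepsilon$.*

*(c) If $W\ge(1+\varepsilon)\Lambda$, then $c_M(\mathcal P)<\infty$.*

*Consequently, as $R/L\to0$ with the shape and $\kappa$ fixed,*
$$M^*=(1+o(1))\,\frac{L+\Lambda}{2(T+r)} .$$

*Proof.* Parts (a) and (b) follow from Theorems III.5 and IV.4.

For (c), scale so that $L=1$. Fix a partition in (2) of cost at most $(1+\varepsilon/2)\Lambda$, and let $m$ be its number of pieces. We defend each piece with a separate team. Consider a piece of length $\ell$ and cost $w$.

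- If $w$ is the distance between its ends, use Conveyor with $\lfloor(\ell+w)/(2R)\rfloor+1$ vehicles.
- Otherwise $w=\kappa\ell$, and $(\ell+w)/(2R)=\ell/(T+2r)$. Use Partition with $\lfloor(\ell+w)/(2R)\rfloor+1$ vehicles, equal arcs, and hubs at the midpoints of the arcs.

By the proofs of Theorems IV.2 and IV.3, each team captures a fixed positive fraction of the intruders aimed at its piece. The total number of vehicles is at most
$$\frac{L+(1+\varepsilon/2)\Lambda}{2R}+m .$$
This is at most $M$ once $4Rm\le\varepsilon\Lambda$, which proves (c).

For small $R/L$, the largest $M$ with $W\le(1-\varepsilon)\Lambda$ has $W>0$. By (b), its ratio $c_M(\mathcal P)$ is infinite, and so is that of every smaller team. Together with (c), and since $\varepsilon$ is arbitrary, this gives the formula for $M^*$. ∎

## VI. Numerical Evaluation and Observations

Take $\rho=0.96$, $v=0.8$ and $r=0.005$, so that $T=0.05$ and $R=0.055$. The table evaluates our formulas for four angles. In each row, Theorem III.4 rules out $N-1$ vehicles, so $M^*$ is known exactly.

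| $\theta$ | Least $M$ with $W>0$ | $N_{\rm part}$ | $N_{\rm conv}$ | $M^*$ |
|---|---|---|---|---|
| $\pi/4$ | 14 | 26 | 27 | 26 |
| $\pi/2$ | 28 | 51 | 45 | 45 |
| $3\pi/4$ | 42 | 76 | 59 | 59 |
| $\pi$ | 55 | 101 | 55 | 55 |

In the narrowest cone, no form of cooperation saves a single vehicle. For long conical perimeters, cooperation reduces the leading term of the team size exactly when
$$\frac DL<\frac{T}{T+2r}.$$
On a closed perimeter with $r\ll T$, it saves almost half of the team.

A longer perimeter can need fewer vehicles. The full circle needs 55, whereas three quarters of it need 59. On the circle, no vehicles are tied up in returning from one end to the other.

Being able to reach every target in time does not ensure a finite ratio. For $\theta=\pi/2$, 28 vehicles can reach every target, but a finite ratio needs 45. Between these sizes, Reserve gives guarantees that improve as vehicles are added. With 32 vehicles, $K\approx5.04$ and the ratio is $O(n^{1/6})$.

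## VII. Conclusion and Future Directions

We determined, to within one vehicle, the team size needed for deterministic competitive defense of a cone when $\theta\le\pi/2$ or $N\ge8$. The better of Partition and Conveyor attains this bound. For long open perimeters, conical or smooth and convex, with $T/r$ fixed, we found the team size asymptotically. Outside narrow transition ranges, we also found the exponent with which the ratio of a smaller team grows.

Several questions remain. Our bounds do not always decide between $N-1$ and $N$, and Theorem V.1 gives no lower bound when $\theta>\pi/2$ and $N\le7$. We have not optimized the finite ratios. Nonconvex perimeters, where Lemma III.1(c) can fail, and vehicles with unequal speeds would need new lower bound constructions.

## References

[1] S. Bajaj, E. Torng, S. D. Bopardikar, A. Von Moll, I. Weintraub, E. Garcia, and D. W. Casbeer, "Competitive perimeter defense of conical environments," arXiv:2110.04667, 2021.

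[2] S. Bajaj, E. Torng, and S. D. Bopardikar, "Competitive perimeter defense on a line," arXiv:2103.11787, 2021.

[3] R. L. Frost and S. D. Bopardikar, "Competitive perimeter defense in tree environments," arXiv:2407.17626, 2024.

[4] S. Bajaj, S. D. Bopardikar, E. Torng, A. Von Moll, and D. W. Casbeer, "Multivehicle perimeter defense in conical environments," *IEEE Transactions on Robotics*, vol. 40, 2024.

[5] D. D. Sleator and R. E. Tarjan, "Amortized efficiency of list update and paging rules," *Communications of the ACM*, vol. 28, 1985.

[6] S. Irani, X. Lu, and A. Regan, "On-line algorithms for the dynamic traveling repair problem," *Journal of Scheduling*, vol. 7, 2004.

[7] S. Gutiérrez, S. O. Krumke, N. Megow, and T. Vredeveld, "How to whack moles," *Theoretical Computer Science*, vol. 361, 2006.

[8] Y. Azar and A. Vardi, "TSP with time windows and service time," arXiv:1501.06158, 2015.

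[9] G. J. Woeginger, "On-line scheduling of jobs with fixed start and end times," *Theoretical Computer Science*, vol. 130, 1994.

[10] W. Goddard, S. M. Hedetniemi, and S. T. Hedetniemi, "Eternal security in graphs," *Journal of Combinatorial Mathematics and Combinatorial Computing*, vol. 52, 2005.

[11] W. F. Klostermeyer and C. M. Mynhardt, "Protecting a graph with mobile guards," arXiv:1407.5228, 2014.

[12] Y. Chevaleyre, "Theoretical analysis of the multi-agent patrolling problem," in *Proc. IEEE/WIC/ACM International Conference on Intelligent Agent Technology*, 2004.

[13] A. Collins, J. Czyzowicz, L. Gąsieniec, A. Kosowski, E. Kranakis, D. Krizanc, R. Martin, and O. Morales Ponce, "Optimal patrolling of fragmented boundaries," in *Proc. ACM Symposium on Parallelism in Algorithms and Architectures*, 2013.

[14] A. Adler, O. Mickelin, R. K. Ramachandran, G. S. Sukhatme, and S. Karaman, "The role of heterogeneity in autonomous perimeter defense problems," arXiv:2202.10433, 2022.
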